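# INTERLACING OF MIXTURE MAXIMUM LIKELIHOOD ESTIMATORS IN THE UNIVARIATE EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Let two samples from a univariate exponential family mixture take their values in the same $K\ge2$ points, which do not exhaust the sample space. Suppose that their nonparametric maximum likelihood estimators correspond to different support hyperplanes of the mixture likelihood set, and have $m$ and $m^*$ support points in the interior of the parameter space. Then the two supports alternate at least $2(m+m^*)-2K-Z+1$ times, where $Z\le K$ is the number of sign changes of Lindsay's mixture polynomial. In regular families whose sample space is an interval, the bound is attained whenever it is positive and the four numbers are feasible. For regular families and values interior to the range, it follows that the likelihood set has at most one facet. Thus when the estimator has $K$ support points, their positions do not depend on the frequencies of the observations.

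*Key words and phrases.* Mixture, maximum likelihood, support hyperplane, interlacing, Wronskian.

**1. Introduction.** A sample of size $n$ from a mixture density

$$f_Q(x)=\int f_\theta(x)\,dQ(\theta)$$

enters the likelihood through its distinct values $y_1<\cdots<y_K$ and their frequencies $n_1,\dots,n_K$. The geometric theory of Lindsay (1983a, b) gives these separate roles. The values determine the curve $\Gamma$ traced by $\mathbf f_\theta=(f_\theta(y_1),\dots,f_\theta(y_K))$, and hence its convex hull, the mixture likelihood set. The frequencies select a support hyperplane of that set. The nonparametric maximum likelihood estimator $\hat Q$ is carried by the parameter values at which this hyperplane touches $\Gamma$. For the exponential family, Lindsay (1983b) bounded the number of contact points by means of an integrated polynomial and deduced that $\hat Q$ is unique.

This paper asks how far the support of $\hat Q$ can move when the values are held fixed and the frequencies change, as they do under resampling. When $K=2$ the curves in Figure 1 of Lindsay (1983b) have at most one indentation, so all two-point estimators have the same support. For larger $K$ the usual counting of zeros does not decide the corresponding question. The difference of two gradient functions has at most $K-1$ zeros. This prevents two supports from interlacing too much, but does not prevent one from lying wholly to the left of the other.

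We prove a sharp bound in the opposite direction: large supports are forced to interlace. For two supports of size $K$ the two bounds are incompatible, which yields a second uniqueness theorem. The new bound is informative only when the two supports together have at least $K$ points. Like Lindsay's, it concerns data that are sparse on the scale of the component densities.

Later work on the support has dealt mainly with uniqueness, size and local stability. Lindsay and Roeder (1993) extended the uniqueness theorem, and Polyanskiy and Wu (2020) bounded the support size in terms of the range of the data. For normal mixtures, Polyanskiy and Sellke (2025) studied smooth dependence on generic data, and Jiang (2026) the support size under random reweighting. We know of no earlier result forcing the supports for different frequencies to interlace.

The closest work in method is that of Saldanha, Shapiro and Shapiro (2021). They proved that the Wronskian of two independent solutions of a disconjugate equation of order $N$ has at most $2(N-2)$ zeros, using a rank function on sequences of plane vectors. The index of Section 3 is modelled on their rank, and that idea is theirs. Here the equation is inhomogeneous and the two functions have unequal roles, so we give a separate, self-contained argument. Related variation diminishing results appear in Carnicer, Goodman and Peña (1995).

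**2. The main theorem.** Let

$$f_\theta(x)=\exp(\theta x-\kappa(\theta))$$

be densities with respect to a measure $\nu$, and let $\Omega$ be the interior of the natural parameter interval, assumed nonempty. Throughout, $K\ge2$ and $\nu$ is not concentrated on $\{y_1,\dots,y_K\}$. Put $p_0=1$ and $p_k(x)=(x-y_1)\cdots(x-y_k)$. The *mixture polynomial*

$$M(\theta)=E_\theta[p_K(X)]$$

has at most $K$ zeros in $\Omega$, counting multiplicities (Lindsay, 1983b, Lemma 3.1).

For $\mathbf w\in\mathbb R^K$ define

$$\Delta_{\mathbf w}(\theta)=e^{\kappa(\theta)}\{1-\langle\mathbf w,\mathbf f_\theta\rangle\}=\int e^{\theta x}\,d\nu(x)-\sum_k w_ke^{\theta y_k}.$$

With $D=d/d\theta$ we have

$$p_K(D)\Delta_{\mathbf w}=e^{\kappa}M. \tag{2.1}$$

By Rolle's theorem, $\Delta_{\mathbf w}$ therefore has at most $2K$ zeros, counting multiplicities. We also use the classical fact that a nontrivial combination of the functions $e^{\theta y_k}$ has at most $K-1$ real zeros, counting multiplicities. Equivalently, these functions can satisfy any $K$ Hermite interpolation conditions.

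Call $\mathbf w$ a *support hyperplane* if $\Delta_{\mathbf w}\ge0$ on $\Omega$, and call the zeros of $\Delta_{\mathbf w}$ its *contact points*. There are at most $K$ of them. By Theorem 4.1 of Lindsay (1983a), $Q$ maximizes the likelihood if and only if

$$w_k=\frac{n_k}{n f_Q(y_k)},\qquad k=1,\dots,K, \tag{2.2}$$

is a support hyperplane, and the support points of $Q$ in $\Omega$ are then contact points. Zero frequencies are allowed, so any two samples can be compared by pooling their values.

Given finite sets $T$ and $T^*$, discard their common points and list the remaining ones in increasing order. The number of *alternations* is the number of neighbouring pairs in this list with one member from each set.

THEOREM 2.1. *Let $M$ have $Z$ sign changes on $(\alpha,\beta)\subset\Omega$. Let $\mathbf w\ne\mathbf w^*$ be support hyperplanes, and let $T,T^*\subset(\alpha,\beta)$ consist of $m$ contact points of $\mathbf w$ and $m^*$ contact points of $\mathbf w^*$, respectively. If $T$ and $T^*$ have $j$ common points and $r$ alternations, then*

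$$2(m+m^*)-2K-Z+1\;\le\; r\;\le\; K-1-2j. \tag{2.3}$$

The upper bound is the elementary one mentioned in the introduction. The lower bound cannot be improved, as the next theorem shows. We say that the *regular case* holds when the natural parameter interval is open and every $y_k$ is interior to the convex hull of the support of $\nu$. Then $\mathbf f_\theta\to\mathbf 0$ at both ends of $\Omega$, and $\hat Q$ exists, is unique and is supported in $\Omega$ (Lindsay, 1983b, Section 5).

THEOREM 2.2. *Suppose that the natural parameter interval is open and the support of $\nu$ is a nondegenerate interval. Let $K,Z,m,m^*$ be integers such that $0\le Z\le K$, $K-Z$ is even, $m,m^*\le(K+Z)/2$, and*

$$r_0=2(m+m^*)-2K-Z+1$$

*satisfies $1\le r_0\le K-1$. Then there are $K$ values interior to the support, and two samples with exactly these values, for which the following hold.*

(a) *The mixture polynomial has exactly $Z$ sign changes on $\Omega$.*

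(b) *The two estimators have different hyperplanes (2.2). Their supports are disjoint, have sizes $m$ and $m^*$, and have exactly $r_0$ alternations.*

Apart from $r_0\ge1$, the numerical restrictions are necessary in the regular case. The parity condition comes from the signs of $M$ near the ends of $\Omega$. The bound on $m$ and $m^*$ follows from Theorem 2.1(a) of Lindsay (1983b), and $r_0\le K-1$ follows from (2.3).

Both proofs are completed in the appendices. The lower bound in (2.3) rests on the following picture. Suppose that $T$ and $T^*$ are the full contact sets and are disjoint. The point $(\Delta_{\mathbf w}(\theta),\Delta_{\mathbf w^*}(\theta))$ moves in the first quadrant, touching one axis on $T$ and the other on $T^*$. Its direction of rotation about the origin reverses at every contact, and again between two successive contacts with the same axis. It therefore makes at least $2(m+m^*)-r$ sweeps.

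On the other hand, (2.1) shows that the curve arises, by $K$ integrations, from a curve confined to a line through the origin. The intermediate curves may wind around the origin, so the count of sweeps must be enlarged to allow for winding. The next section does this.

**3. The turning index.** Call a finite sequence $\mathbf v_0,\dots,\mathbf v_N$ of nonzero plane vectors *generic* if its terms are pairwise linearly independent. Its *steps* are the signed angles, taken in $(-\pi,\pi)$, from each term to the next. A *run* is a maximal string of consecutive steps of one sign, and its *length* $\ell$ is the absolute value of their sum. Define

$$U(\mathbf v_0,\dots,\mathbf v_N)=\sum_{\text{runs}}\bigl(1+2\lfloor \ell/\pi\rfloor\bigr). \tag{3.1}$$

No run has length equal to a multiple of $\pi$, so $U$ is locally constant on generic sequences. For an arbitrary sequence, let $U$ be the lower limit of (3.1) over generic sequences converging to it. This extension is lower semicontinuous.

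LEMMA 3.1. *None of the following operations increases $U$:*

(a) *multiplying a term by a nonnegative number;*

(b) *inserting between two neighbours a nonnegative combination of them;*

(c) *deleting a term.*

PROOF. On a generic sequence, $U$ is unchanged by positive scaling. It is also unchanged by inserting a positive combination which keeps the sequence generic, and this excludes only finitely many ratios of the coefficients. Parts (a) and (b) follow by taking limits. For the same reason it suffices to prove (c) for generic sequences.

Deleting an end term shortens or removes a run. To treat inner terms, cut a sequence at an inner term into two pieces sharing that term. Then

$$U(\text{whole})=U(\text{first piece})+U(\text{second piece})+J,$$

where $J=0$ if the direction of rotation reverses at the joint and $J=\pm1$ if it continues. Hence $J$ increases by at most one when a joint changes from either type to the other.

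Now delete an inner term $\mathbf v_i$, with incoming step $a$ and outgoing step $b$. There are three cases.

If $ab>0$ and $|a+b|<\pi$, the runs are unchanged.

If $ab<0$, we may assume $|a|>|b|$, since $U$ is unchanged by reversing the sequence. The piece ending at $\mathbf v_{i+1}$ loses its last run, and its preceding run is shortened. Its index thus falls by at least one. The joint at $\mathbf v_{i+1}$, if there is one, changes type and restores at most one.

If $ab>0$ and $|a+b|>\pi$, the piece $(\mathbf v_{i-1},\mathbf v_i,\mathbf v_{i+1})$ has index 3. It is replaced by a single step in the opposite direction, of index 1. At most two joints change type, and together they restore at most two. □

Write $S$ for the number of sign changes in a real sequence, zeros being discarded.

LEMMA 3.2. *If $\mathbf v_i=(a_i,b_i)$, then $U(\mathbf v_0,\dots,\mathbf v_N)\le N+S(b_0,\dots,b_N)$.*

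PROOF. The sequence is a limit of generic ones with nonzero second coordinates and the same value of $S$, so assume that it is of this kind. Consider a run of $q$ steps, $c$ of which cross the horizontal axis. Then $\lfloor\ell/\pi\rfloor\le q-1$ and $\lfloor\ell/\pi\rfloor\le c$, so the run contributes at most $q+c$. Sum over the runs. □

LEMMA 3.3. *Let $M$ have $Z$ sign changes on $(\alpha,\beta)\subset\Omega$. For $\mathbf a,\mathbf b\in\mathbb R^K$ let*

$$\mathbf v(\theta)=\Bigl(\Delta_{\mathbf a}(\theta),\ \sum_k b_ke^{\theta y_k}\Bigr). \tag{3.2}$$

*Then for all $t_0<\cdots<t_N$ in $(\alpha,\beta)$,*

$$U(\mathbf v(t_0),\dots,\mathbf v(t_N))\le K+Z+S(\mathbf b).$$

PROOF. Put $\mathbf u_k=p_k(D)\mathbf v$ and $\tau=t_0$. For $0\le k\le K$, let $U_k$ be the supremum of $U$ over all sequences

$$\mathbf u_0(\tau),\dots,\mathbf u_{k-1}(\tau),\ \mathbf u_k(s_1),\dots,\mathbf u_k(s_L),\qquad \tau\le s_1<\cdots<s_L<\beta. \tag{3.3}$$

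We must bound $U_0$.

We first show that $U_{k-1}\le U_k$. Since $\mathbf u_k=(D-y_k)\mathbf u_{k-1}$,

$$e^{-y_k\theta}\mathbf u_{k-1}(\theta)=e^{-y_k\tau}\mathbf u_{k-1}(\tau)+\int_\tau^\theta e^{-y_ks}\mathbf u_k(s)\,ds. \tag{3.4}$$

Take (3.3) on a fine grid and rescale its terms. Working from left to right, replace each term after $\mathbf u_{k-1}(\tau)$ by its sum with its predecessor. Each replacement is an insertion followed by a deletion, and the results are Riemann sums for (3.4). Further deletions and rescalings then approximate any given sequence (3.3) of level $k-1$. Lemma 3.1 and lower semicontinuity give the claim.

By (2.1), $\mathbf u_K=(e^\kappa M,0)$. At level $K$ the last $L$ terms of (3.3) are therefore obtained from at most $Z+1$ vectors $(\pm1,0)$ by repetition and nonnegative scaling. Let $B_k$ be the second coordinate of $\mathbf u_k$, and put $\mathbf B=(B_0,\dots,B_{K-1})$. Lemmas 3.1 and 3.2 give

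$$U_K\le K+Z+S(\mathbf B(\tau)).$$

It remains to show that $S(\mathbf B(\tau))\le S(\mathbf b)$. On the whole real line $\mathbf B'=G\mathbf B$, where $G$ has diagonal $y_1,\dots,y_K$, ones on the superdiagonal, and zeros elsewhere. Hence for $h>0$,

$$\mathbf B(\tau)=\lim_{l\to\infty}(I+hG/l)^l\,\mathbf B(\tau-h).$$

Nonnegative bidiagonal matrices do not increase $S$, and neither does passage to a limit. Thus $S(\mathbf B(\tau))\le S(\mathbf B(\tau-h))$. Finally,

$$B_k(\theta)=\sum_{i>k}b_ip_k(y_i)e^{\theta y_i},\qquad p_k(y_i)>0.$$

As $\theta\to-\infty$ this takes the sign of the first nonzero member of $b_{k+1},\dots,b_K$, and it vanishes if there is none. So $S(\mathbf B(\tau-h))=S(\mathbf b)$ for large $h$. □

**4. Geometric interpretation.** Two hyperplanes $\langle\mathbf w,\cdot\rangle=1$ and $\langle\mathbf w^*,\cdot\rangle=1$ meet in a flat of codimension two, possibly at infinity. Consider the pencil of hyperplanes containing this flat. The member passing through $\mathbf f_\theta$ is identified by the direction of

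$$\mathbf v(\theta)=\tfrac12\bigl(\Delta_{\mathbf w^*}(\theta)+\Delta_{\mathbf w}(\theta),\ \Delta_{\mathbf w^*}(\theta)-\Delta_{\mathbf w}(\theta)\bigr). \tag{4.1}$$

This curve has the form (3.2), with $\mathbf a=(\mathbf w+\mathbf w^*)/2$ and $\mathbf b=(\mathbf w-\mathbf w^*)/2$. Its rotation can reverse only where the tangent line of $\Gamma$ meets the flat. The mixture polynomial limits how often this happens.

THEOREM 4.1. *Let $M$ have $Z$ sign changes on $(\alpha,\beta)\subset\Omega$. For any real vectors $\mathbf w\neq\mathbf w^*$, the Wronskian $\Delta_{\mathbf w}\Delta_{\mathbf w^*}'-\Delta_{\mathbf w}'\Delta_{\mathbf w^*}$ has at most*

$$K-1+Z+S(\mathbf w-\mathbf w^*)$$

*sign changes on $(\alpha,\beta)$.*

PROOF. The Wronskian equals $2\det(\mathbf v,\mathbf v')$. Suppose that it alternates in sign at $t_0<\cdots<t_q$. For small $\eta>0$, so do the determinants $\det(\mathbf v(t_i),\mathbf v(t_i+\eta))$. Every generic sequence near

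$$\mathbf v(t_0),\ \mathbf v(t_0+\eta),\ \dots,\ \mathbf v(t_q),\ \mathbf v(t_q+\eta)$$

then has at least $q+1$ runs. Apply Lemma 3.3. □

When $\mathbf w^*=\mathbf 0$ the pencil consists of parallel hyperplanes, and the Wronskian is $e^{2\kappa}\langle\mathbf w,\mathbf f'_\theta\rangle$. For nonnegative $\mathbf w$ we recover Theorem 2.1(a) of Lindsay (1983b).

The following examples illustrate the two extremes of (2.3) in the regular case.

EXAMPLE 4.1. Suppose that a change of frequencies moves the whole support to the right of the old one. Then $r=1$, so $m+m^*\le K+Z/2\le 3K/2$. (If the hyperplanes coincide, then $m+m^*\le K$.) For even $K$, Theorem 2.2 shows that $3K/2$ is attained in the normal and gamma families.

EXAMPLE 4.2. Suppose that $\hat Q$ has $K$ support points. Remove all observations at one value, and suppose that the new estimator has $K-1$ support points. The hyperplanes differ, since only the new one has a zero coordinate. As $Z\le K$, (2.3) forces $r=K-1$ and $j=0$. No support point survives the deletion, and the number of alternations is the same whichever value was removed.

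**5. Uniqueness.** By a *facet* we mean a face of dimension $K-1$.

THEOREM 5.1. *In the regular case the following hold.*

(a) *At most one support hyperplane has $K$ contact points, and the closure of $\operatorname{conv}(\Gamma)$ has at most one facet.*

(b) *Suppose that some sample with values $y_1,\dots,y_K$ has an estimator with $K$ support points $\theta_1,\dots,\theta_K$. Let $\mathbf w$ be its hyperplane, and let $C$ be the nonsingular matrix with entries $C_{ki}=w_kf_{\theta_i}(y_k)$. Then a sample on these values, with relative frequencies $\boldsymbol\rho$, has a $K$-point estimator if and only if all entries of $\boldsymbol\pi=C^{-1}\boldsymbol\rho$ are positive. In that event its estimator is $\sum_i\pi_i\delta_{\theta_i}$.*

PROOF. (a) If two support hyperplanes each had $K$ contact points, (2.3) would give $2K-Z+1\le K-1$. This contradicts $Z\le K$.

The closure of $\operatorname{conv}(\Gamma)$ is the convex hull of the compact set $\Gamma\cup\{\mathbf 0\}$, and a facet must contain at least $K$ points of that set. A supporting hyperplane through the origin touches $\Gamma$ only at multiple zeros of a combination of the $e^{\theta y_k}$. It therefore contains at most $1+(K-1)/2<K$ such points. Every other supporting hyperplane has the form $\langle\mathbf w,\cdot\rangle=1$ with $\Delta_{\mathbf w}\ge0$, and the first assertion applies.

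(b) The matrix $C$ is nonsingular because $\mathbf w$ is positive and $(e^{\theta_iy_k})$ is nonsingular. Its columns sum to one. If the second sample has a $K$-point estimator, its hyperplane is $\mathbf w$ by (a). Its support is then $\{\theta_1,\dots,\theta_K\}$, and (2.2) reads $\boldsymbol\rho=C\boldsymbol\pi$. Conversely, if $\boldsymbol\rho=C\boldsymbol\pi$ with $\boldsymbol\pi$ positive, then $\sum\pi_i\delta_{\theta_i}$ is a probability measure for which (2.2) gives the support hyperplane $\mathbf w$. It is therefore the estimator. □

Thus the relative frequencies giving $K$ support points are those in a single open simplex. On that simplex the support is constant and the estimator is linear in the relative frequencies.

EXAMPLE 5.1. Take the normal family with unit variance and the values $-a,0,a$. By uniqueness a facet must be symmetric, with contact points $-t,0,t$ and

$$\langle\mathbf w,\mathbf f_\theta\rangle=e^{-\theta^2/2}(1-c+c\cosh a\theta).$$

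Eliminating $c$ from the two conditions at $t$ gives

$$a\coth(at/2)=t/(1-e^{-t^2/2}).$$

Conversely, a positive root gives three double zeros of $\Delta_{\mathbf w}$. There can be no further zeros, so $\Delta_{\mathbf w}\ge0$. Comparing the two sides as $t\to0$ and $t\to\infty$ shows that a root exists when $a>\sqrt3$.

For $a=2$ the root is $t\approx1.463$. The frequencies $(1,1,1)$ give masses of about $(.43,.14,.43)$ at $-t,0,t$. The frequencies $(10,9,1)$ give masses of about $(.62,.37,.01)$ at exactly the same points.

**6. Further problems.** Theorem 5.1 does not say when the facet exists. It is necessary that $M$ have $K$ sign changes, and an exact criterion in terms of the values would be of interest.

Theorem 2.2 treats disjoint supports in families whose sample space is an interval. We have not determined the best bound when common points are prescribed, or when the values are confined to a lattice. It would also be useful to know how many connected families of $m$-point supports there can be for $m<K$.

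Finally, the gradient function of a local maximum with a fixed number of support points may change sign. Theorem 4.1 still applies to a pair of such maxima, but the proof of Theorem 2.1 does not.

## APPENDIX I

PROOF OF THEOREM 2.1. Adding a point to $T$ or to $T^*$ decreases neither $r+2j$ nor $2(m+m^*)-r$. Indeed, a point new to both sets raises $r$ by at most two, while a point which becomes common lowers $r$ by at most two and raises $j$ by one. We may therefore assume that $T$ and $T^*$ are the full contact sets in $(\alpha,\beta)$.

Let $\mathbf v=(A,B)$ be the curve (4.1). The function $B$ is a nontrivial combination of the $e^{\theta y_k}$. It is positive on $T\setminus T^*$, negative on $T^*\setminus T$, and has a multiple zero at each common point. Between two points where it has opposite signs, its total number of zeros is odd. It thus has at least $r+2j$ zeros, counting multiplicities, and the upper bound follows.

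If $T=T^*$, the upper bound gives $2m\le K-1$, and the left side of (2.3) is negative. Assume from now on that the number $L=m+m^*-2j$ of non-common contact points is positive.

We have $|B|\le A$, and $\mathbf v$ vanishes exactly at the common points. Elsewhere its argument lies in $[-\pi/4,\pi/4]$. It equals $\pi/4$ exactly on $T\setminus T^*$, and $-\pi/4$ exactly on $T^*\setminus T$. List the $L$ non-common contact points in increasing order. Between any two neighbours from the same set, insert a point which is not a contact point. Add one point to the left of all contacts and one to the right. This gives points $s_0<\cdots<s_q$ with

$$q=L+(L-1-r)+1=2L-r,$$

along which the argument of $\mathbf v$ alternately rises and falls, strictly.

We next perturb the curve so that it circles the origin at each common point. For a common point $t\in(s_{i-1},s_i)$, put $e_t=1$ if the argument rises from $s_{i-1}$ to $s_i$, and $e_t=-1$ if it falls. Between any two successive common points in the same interval, mark a non-contact point. Since $2j\le K-1$, there is a combination $g$ of the $e^{\theta y_k}$ with

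$$g(t)=0,\qquad g'(t)=-e_t$$

at every common point. Define

$$\tilde{\mathbf v}(\theta)=(\tilde A,\tilde B)=\bigl(A(\theta)-\varepsilon e^{\theta y_1},\ B(\theta)+\delta g(\theta)\bigr).$$

This curve again has the form (3.2).

Fix $\delta>0$ so small that the strict rises and falls along $s_0,\dots,s_q$ persist. At a common point $t$ we have $\tilde B(t)=0$ and $\tilde B'(t)=-\delta e_t$. Also $A$ is positive in a punctured neighbourhood of $t$, while $\tilde A(t)<0$. For small $\varepsilon>0$, therefore, $\tilde A$ has zeros $t^-<t<t^+$ as close to $t$ as we please. The arguments of $\tilde{\mathbf v}$ at $t^-,t,t^+$ are then

$$e_t\pi/2,\qquad e_t\pi,\qquad 3e_t\pi/2 .$$

For small $\varepsilon$ the vectors at the $s_i$ and at the marked points remain in the open right half-plane, and the rises and falls still persist.

Evaluate $\tilde{\mathbf v}$, in increasing order, at the $s_i$, the marked points and the triples $t^-,t,t^+$. If $(s_{i-1},s_i)$ contains $c_i$ common points, the steps from $s_{i-1}$ to $s_i$ form one run, of length $\gamma_i+2\pi c_i$ with $0<\gamma_i<\pi$. No step is $0$ or $\pm\pi$, so the same description holds for all nearby generic sequences. Hence

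$$U=\sum_{i=1}^q(1+4c_i)=2L-r+4j=2(m+m^*)-r.$$

Lemma 3.3 gives $U\le K+Z+(K-1)$, which is the lower bound in (2.3). □

## APPENDIX II

PROOF OF THEOREM 2.2. We first solve the analogous problem for polynomials. We then reproduce the solution on a small scale near a Gaussian quadrature rule for $\nu$. Pairs of polynomials with prescribed multiple zeros and a difference of low degree are a classical subject; see Zannier (1995). The real version needed here is proved directly.

LEMMA A. *Under the numerical hypotheses of Theorem 2.2, there are nonnegative monic polynomials $P,P^*$ of degree $K+Z$ with the following properties.*

(1) *They have $m$ and $m^*$ distinct real zeros, all of order two. The two sets of zeros are disjoint and have $r_0$ alternations.*

(2) *The difference $P-P^*$ has degree $K-1$. Its leading coefficient is positive if the largest of these zeros belongs to $P^*$, and negative if it belongs to $P$.*

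PROOF. We use induction on $r_0$. If $r_0=1$, then $Z$ and $K$ are even, and $a=2m-K$ and $b=2m^*-K$ are nonnegative even integers with sum $Z$. Put

$$P_0(x)=c_0\int_0^x(x-t)^{K-1}t^a(t-1)^b\,dt,\qquad P_0^*(x)=c_0\int_1^x(x-t)^{K-1}t^a(t-1)^b\,dt,$$

where $c_0>0$ makes them monic. Their difference has degree $K-1$ and positive leading coefficient. Since $K,a,b$ are even,

$$P_0=x^{2m}R,\qquad P_0^*=(x-1)^{2m^*}R^*,$$

with $R,R^*$ monic, strictly positive on the real line, and of degrees $b,a$.

To split the zeros, replace $x^m$ and $(x-1)^{m^*}$ by nearby monic polynomials $q,q^*$ with simple real zeros. The condition $\deg(q^2R-q^{*2}R^*)<K$ is a system of $Z$ linear equations in the $Z$ nonleading coefficients of $R$ and $R^*$.

At the starting point this system is nonsingular. For if $(V,V^*)$ solves the homogeneous system, then $x^{2m}V$ and $(x-1)^{2m^*}V^*$ have a common $K$th derivative. This has degree less than $Z$ and at least $a+b=Z$ zeros, so it vanishes. Since $2m,2m^*\ge K$, it follows that $V=V^*=0$. The solution $(R,R^*)$ thus varies continuously with $(q,q^*)$ and remains positive. This settles the case $r_0=1$.

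If $r_0\ge2$, then $Z\ge r_0-1\ge1$, and lowering each of $K,Z,m,m^*,r_0$ by one preserves the hypotheses. It therefore suffices to raise each of these numbers by one in a given solution. By symmetry, suppose that the largest real zero belongs to $P^*$.

Let $\sigma_i$ be the sum of the $i$th powers of all complex zeros of $P$, minus the same sum for $P^*$. By Newton's identities, $\deg(P-P^*)<K$ is equivalent to $\sigma_1=\cdots=\sigma_Z=0$. The coefficient of $x^{K-1}$ in $P-P^*$ is then $-\sigma_{Z+1}/(Z+1)$. Thus $\sigma_{Z+1}<0$.

Adjoin a double zero $1/t$ to $P^*$, and a double zero $1/t+\lambda t^Z$ to $P$. This adds to $\sigma_i$ the quantity

$$2\{(1/t+\lambda t^Z)^i-t^{-i}\}=2i\lambda t^{Z+1-i}\{1+O(t^{Z+1})\},$$

which is a polynomial in $(t,\lambda)$ for $i\le Z+1$. The first $Z+1$ new differences of power sums vanish at $t=0$ and $\lambda=-\sigma_{Z+1}/(2Z+2)>0$.

Regard $\lambda$ and $Z$ of the old real zeros as unknowns. There are enough of these, since $m+m^*\ge K\ge Z$. The Jacobian is block triangular with a Vandermonde block, and is nonsingular. The implicit function theorem gives a solution for small $t>0$.

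The new zeros lie to the right of the old ones, that of $P^*$ coming first, so there is exactly one more alternation. The new $\sigma_{Z+2}$ tends to $+\infty$ as $t\downarrow0$, which gives (2). □

LEMMA B. *Let $P$ be a nonnegative polynomial with real zeros $x_1,\dots,x_m$, all of order two, where $m\le K$. Let $H$ range over real polynomials of degree less than $K$. Suppose that $g_\varepsilon(x;H)$ is analytic in $x$, real for real $x$, and affine in $H$, and that it tends to $P(x)+H(x)$ locally uniformly in complex $x$ as $\varepsilon\to0$. Then there are $H_\varepsilon\to0$ such that, for small $\varepsilon$, the function $g_\varepsilon(\cdot\,;H_\varepsilon)$ has real zeros of order two at points tending to $x_1,\dots,x_m$.*

PROOF. For small $\varepsilon$ and $H$ there is a nondegenerate local minimum near each $x_i$. The vector of the $m$ minimum values converges in $C^1$, as a function of $H$, to the corresponding vector for $P+H$. The limit vanishes at $H=0$, where its derivative $H\mapsto(H(x_1),\dots,H(x_m))$ is onto. Apply the implicit function theorem. □

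We first raise the degree to $2K$. If $Z=K$, put $F=P$ and $F^*=P^*$. Otherwise apply Lemma B to $P+\eta x^{2K}+H$ and $P^*+\eta x^{2K}+H$, fix a small $\eta>0$, and divide by $\eta$ to obtain $F$ and $F^*$. No new real zeros arise. On bounded sets this follows from the convergence, and for large $|x|$ from the positivity of $P+H$ and $P^*+H$.

In either case $F$ and $F^*$ are nonnegative and monic of degree $2K$, have property (1), and satisfy $\deg(F-F^*)<K$. Moreover $F^{(K)}$ has at most $Z$ real zeros. Indeed, as $\eta\to0$, its $K-Z$ largest zeros tend to infinity in the directions of the roots of $x^{K-Z}=-1$, and none of these is real.

We now pass to the exponential family. After a shift of the parameter, assume $0\in\Omega$. Write $\Delta(\theta;\mathbf y,\mathbf w)$ to display the values. Let $(\mathbf y^0,\mathbf w^0)$ be the $K$-point Gaussian quadrature rule for $\nu$. Its nodes are distinct and interior to the support, its weights are positive, and it is exact through degree $2K-1$ (Szegő, 1975, Chapter 3). Hence

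$$\Delta(\theta;\mathbf y^0,\mathbf w^0)=c\,\theta^{2K}+O(\theta^{2K+1}),\qquad c=\frac1{(2K)!}\int p_K^2\,d\nu>0.$$

By the bounds of Section 2, this function has no other real zero. The corresponding $M$ has a zero of order $K$ at the origin, and no other.

There is a compact interval $I\subset\Omega$ outside which neither $\Delta$ nor $M$ vanishes, for all $(\mathbf y,\mathbf w)$ near $(\mathbf y^0,\mathbf w^0)$. To see this at the right end, take $z>y_K^0$ interior to the support, and multiply $\Delta$ and $e^\kappa M$ by $e^{-\theta z}$. As $\theta$ increases to the end of $\Omega$, the integrals over $x>z$ tend to $+\infty$ and the remaining terms stay bounded, uniformly in nearby $(\mathbf y,\mathbf w)$. The left end is similar.

The map from $(\mathbf y,\mathbf w)$ to the first $2K$ Taylor coefficients of $\Delta$ at zero has a nonsingular Jacobian, of confluent Vandermonde type. So there are $(\mathbf y^\varepsilon,\mathbf w^\varepsilon)\to(\mathbf y^0,\mathbf w^0)$ for which the coefficient of $\theta^i$ is $c\,\varepsilon^{2K-i}F_i$ for all $i<2K$. Here $F_i$ is the coefficient of $x^i$ in $F$.

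Given $H$ of degree less than $K$, choose $\mathbf h^\varepsilon(H)$ so that the coefficient of $\theta^i$ in $\sum_k h_k^\varepsilon e^{\theta y_k^\varepsilon}$ is $c\,\varepsilon^{2K-i}H_i$ for all $i<K$. Then $\mathbf h^\varepsilon(H)$ is linear in $H$ and is $O(\varepsilon^{K+1})$. Taylor's theorem gives

$$c^{-1}\varepsilon^{-2K}\,\Delta\bigl(\varepsilon x;\ \mathbf y^\varepsilon,\ \mathbf w^\varepsilon-\mathbf h^\varepsilon(H)\bigr)\longrightarrow F(x)+H(x), \tag{II.1}$$

locally uniformly in complex $x$. Apply Lemma B near $H=0$ and near $H=F^*-F$. This produces positive vectors $\mathbf w$ and $\mathbf w^*$, both tending to $\mathbf w^0$, for the same values $\mathbf y^\varepsilon$.

By Hurwitz's theorem, for small $\varepsilon$ the function $\Delta_{\mathbf w}$ has exactly $2K$ zeros in a fixed small disc about the origin. By (II.1), $2K-2m$ of them are nonreal, and the rest are the $m$ double zeros supplied by Lemma B. There are no zeros in the remainder of $I$, by uniform convergence, and none outside $I$. So $\mathbf w$ is a support hyperplane with exactly $m$ contact points. Likewise $\mathbf w^*$ has exactly $m^*$, and the two sets are disjoint with $r_0$ alternations.

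By (2.1) and (II.1), $\varepsilon^{-K}(e^\kappa M)(\varepsilon x)\to cF^{(K)}(x)$. The same argument now shows that $M$ has at most $Z$ real zeros. Theorem 2.1, applied to $\mathbf w$ and $\mathbf w^*$, shows that it has at least $Z$ sign changes. This proves (a).

It remains to produce integer frequencies. Let $Q$ put positive masses $\pi_i$ on the contact points $\theta_i$ of $\mathbf w$, and set $\rho_k=w_kf_Q(y_k)$. These numbers are positive and sum to one. The function

$$\sum_k\rho_k\log\sum_i\pi_if_{\theta_i}(y_k)-\sum_i\pi_i$$

of unconstrained positive masses and locations is stationary at $Q$. Its second derivative in a direction $(\dot{\boldsymbol\pi},\dot{\boldsymbol\theta})$ is

$$-\sum_k\rho_k\Bigl(\frac{\dot f_Q(y_k)}{f_Q(y_k)}\Bigr)^2+\sum_i\pi_i\dot\theta_i^{\,2}\langle\mathbf w,\mathbf f''_{\theta_i}\rangle .$$

This is negative definite, because the contacts have order two and the vectors $\mathbf f_{\theta_i}$ are linearly independent.

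Every nearby rational probability vector $\boldsymbol\rho$ therefore has a nearby stationary point. The stationarity equations imply that its masses sum to one, and that the function $\Delta$ of its vector (2.2) has double zeros at its $m$ locations. By continuity this function is positive elsewhere. The stationary point is thus the maximum likelihood estimator for a sample with relative frequencies $\boldsymbol\rho$.

Do the same for $\mathbf w^*$. The contact points move arbitrarily little, so their order is preserved. This proves (b). □
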